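# Pairwise Combination in Embarrassingly Parallel MCMC Has Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel MCMC method of Neiswanger, Wang and Xing combines subposterior samples by running a Markov chain on the components of a product of kernel density estimates. To improve mixing, its authors suggest combining machines in pairs and feeding the results back into the same chain. We ask whether this recursion preserves asymptotic exactness. For positive Lipschitz subposteriors on a cube in $\mathbb R^d$, with the published bandwidth schedule and a fixed fraction of each run discarded as burn-in, we prove that combining all machines at once is asymptotically exact in every dimension. The pairwise procedure is asymptotically exact for $d\le3$. For $d\ge5$ and any even number of machines greater than two, its entire output collapses to a set of vanishing diameter. More generally, for bandwidths $i^{-a}$ and $d\ge4$, the transition occurs at $a=1/(2d)$.

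## 1. Introduction

In embarrassingly parallel MCMC, each of $M$ machines draws $T$ samples from a subposterior $p_m$, and a final step turns these into samples from the posterior $\pi\propto p_1\cdots p_M$. Neiswanger, Wang and Xing [11] base this step on the product of $M$ Gaussian kernel density estimates, which they prove consistent. The product is a mixture with $T^M$ components. Their algorithm explores it with $T$ sweeps of an independent Metropolis within Gibbs (IMG) chain, using bandwidth $i^{-1/(d+4)}$ in sweep $i$.

They describe two ways to use the chain. The *one-stage* procedure runs it once on all $M$ lists of samples. The *pairwise* procedure, offered as a remedy for slow mixing, runs it on pairs of lists, then on pairs of outputs, and so on.

Consistency of the mixture does not settle whether either procedure works, because the chain slows down as the bandwidth shrinks. The recursion also raises a further question: *is the output of the IMG chain a valid input for the IMG chain?* For the published schedule we show the following.

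1. The one-stage procedure is asymptotically exact for every $d$ and $M$.
2. The pairwise procedure is asymptotically exact for $d\le3$ and every $M$.
3. For $d\ge5$ and even $M\ge4$, the output of the pairwise procedure has diameter tending to zero.

The failure occurs for all the subposteriors we consider, including uniform ones, although every list produced in the first round is asymptotically exact.

Informally, a chain with bandwidth $h$ moves once in about $h^{-d}$ sweeps, by a distance of about $h$. Its output resembles a random walk with $Th^d$ steps. This walk can fill the $h^{-d}$ cells of side $h$ only if $Th^{2d}$ is large. Otherwise the next chain sees two thin sets, and it stalls near a pair of mutually nearest points. Most of our work goes into showing that it cannot travel through a long succession of such pairs.

Below we (1) define the procedures, (2) prove exactness in Theorem 3.3, (3) prove collapse in Theorem 3.8, and (4) state the limits of these results and compare them with earlier work.

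## 2. Combining Samples in Pairs

Let $K=[0,1]^d$, and let $p_1,\dots,p_M$ be strictly positive Lipschitz densities on $K$, with $M\ge2$. Each machine independently supplies $T$ i.i.d. draws from its density. Fix
$$0<a<\frac1{d+2},\qquad 0<\delta<1,$$
and put $h_i=i^{-a}$, $h=h_T$ and $I=\{i:\delta T<i\le T\}$. Then $h_i\asymp h$ on $I$, and $Th^{d+2}$ grows like a power of $T$. The published schedule is $a=1/(d+4)$.

A state $x=(x_1,\dots,x_M)$ consists of one entry from each input list. Its mean is $\bar x$, and its mixture weight at bandwidth $b$ is
$$W_b(x)=e^{-S(x)/(2b^2)},\qquad S(x)=\sum_m|x_m-\bar x|^2 .$$

> **Algorithm 1** (the IMG sampler of [11]).
> **Input:** lists with empirical measures $\mu_1,\dots,\mu_M$.
> 1. Draw $x\sim\mu_1\otimes\cdots\otimes\mu_M$.
> 2. For $i=1,\dots,T$:
>    - For $m=1,\dots,M$, form $x'$ by redrawing $x_m$ from $\mu_m$, and accept it with probability $\min\{1,W_{h_i}(x')/W_{h_i}(x)\}$.
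>    - Draw $\theta_i$ from the normal law with mean $\bar x$ and covariance $(h_i^2/M)\,\mathrm{Id}$, redrawing until $\theta_i\in K$.
>
> **Output:** the list $(\theta_i)_{i\in I}$.

We have fixed two conventions. Draws outside the parameter space are redrawn, and every run discards a fixed fraction as burn-in. The experiments in [11] discard the first sixth of each list before combining it.

In each round, the pairwise procedure groups the current lists into pairs and applies Algorithm 1 to each pair with fresh randomness. At most one list is carried over unchanged. We call a procedure *asymptotically exact* if the empirical measure of its final output converges weakly to $\pi$, in probability, as $T\to\infty$.

A measure $\mu$ on $K$ is *$\Lambda$-regular* if
$$\Lambda^{-1}|Q|\le\mu(Q)\le\Lambda|Q| \tag{2.1}$$
for every axis-parallel cube $Q\subset K$ of side at least $h$.

We write $\lesssim$ for inequality up to a constant independent of $T$, and $\lessapprox$ for inequality up to a fixed power of $\log T$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-n})$ for every $n$. All such bounds below are uniform in their parameters, so we may intersect polynomially many of these events. Open balls are denoted by $\mathbb B(z,r)$.

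## 3. Theoretical Results

We first control how often the output of one run falls in a given set. This gives the positive results. We then describe the geometry of a first-round output, and use it to confine the second-round chain.

### 3.1. Mixing and asymptotic exactness

Fix $\Lambda$-regular inputs and $b\in[h,1]$. Let $N_b$ be the centered Gaussian density with covariance $b^2\mathrm{Id}$, and give $(x,\theta^\circ)$ the law proportional to
$$\prod_m\big[N_b(\theta^\circ-x_m)\,\mu_m(dx_m)\big]\,d\theta^\circ. \tag{3.1}$$
Then $x$ has law $\Pi\propto W_b\prod_m\mu_m$, and $\theta^\circ$ is the Gaussian draw of Algorithm 1 before any redrawing. Let $\theta$ be the draw after redrawing.

Regularity gives $\mu_m*N_b\lesssim1$ everywhere and $\mu_m*N_b\gtrsim1$ on $K$. Also $\mathbb P(\theta^\circ\in K\mid x)\gtrsim1$. So the law of $(x,\theta)$ is comparable, within constant factors, to (3.1) restricted to $K$. In particular, $\theta$ has density $\asymp1$ on $K$. Put $U=S/b^2$. Since $S(x)\le\sum_m|x_m-\theta|^2$, we also have
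$$\mathbb E[e^{U/4}\mid\theta]\lesssim1. \tag{3.2}$$

Let $P_m$ be the update of coordinate $m$, which is self-adjoint on $L^2(\Pi)$. Define $\mathcal E_m(f)=\langle f,f-P_mf\rangle$ and $\mathcal E=\sum_m\mathcal E_m$. Set
$$\psi(r)=r\ \ (d=1),\qquad \psi(r)=r^2\log^2(e/r)\ \ (d=2),\qquad \psi(r)=r^2\ \ (d\ge3).$$

The first lemma is a Poincaré inequality that improves on small sets.

**Lemma 3.1.** *We have $0\le P_m\le\mathrm{Id}$. If $D\subset K$ has volume at most $r^d$, where $b\le r\le1$, then for every $f$,*
$$\mathbb E\big[1_D(\theta)(f(x)-\Pi f)^2\big]\lesssim\psi(r)\,b^{-d-2}\mathcal E(f), \tag{3.3}$$
$$\Pi(Uf^2)\lesssim\Pi(f^2)+b^{-d-2}\mathcal E(f). \tag{3.4}$$

*Proof.* Given the other coordinates $x_{-m}$, with mean $z\in K$, the kernel $P_m$ is an independence sampler. Its target has $\mu_m$-density $\omega(y)\propto\exp(-(M-1)|y-z|^2/(2Mb^2))$, and regularity gives $\omega\lesssim b^{-d}$. The kernel
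$$\min\{\omega(y),\omega(y')\}=\int_0^\infty1\{\omega(y)>t\}\,1\{\omega(y')>t\}\,dt$$
is positive semidefinite, so $P_m\ge0$. It is also at least $\omega(y)\omega(y')/\sup\omega$, so $\mathbb E\operatorname{Var}(f\mid x_{-m})\lesssim b^{-d}\mathcal E_m(f)$.

Let $F(v)=\mathbb E[f(x)\mid\theta^\circ=v]$. The coordinates are independent given $\theta^\circ$, so the Efron–Stein inequality gives
$$\mathbb E(f-F(\theta^\circ))^2\le\sum_m\mathbb E\operatorname{Var}(f\mid\theta^\circ,x_{-m})\le\sum_m\mathbb E\operatorname{Var}(f\mid x_{-m}).$$
Hence
$$\mathbb E(f-F(\theta))^2\lesssim b^{-d}\mathcal E(f). \tag{3.5}$$
To get (3.4), write $f^2\le2(f-F(\theta))^2+2F(\theta)^2$. For the first term use $U\lesssim b^{-2}$ and (3.5). For the second use (3.2) and $\mathbb EF(\theta)^2\lesssim\Pi(f^2)$.

Now let $\theta'$ be a copy of $\theta$, conditionally independent given $x$. By (3.5), $\mathbb E(F(\theta)-F(\theta'))^2\lesssim b^{-d}\mathcal E(f)$. Partition $K$ into dyadic cells with side in $[b,2b)$. Each cell $Q$ has $\Pi(Q^M)\gtrsim b^d$, so $(\theta,\theta')$ has density $\gtrsim b^{-d}$ on $Q\times Q'$ whenever $Q,Q'$ are equal or adjacent. With $F_Q$ the Lebesgue average over $Q$, we get
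$$\sum_Q\int_Q(F-F_Q)^2+\sum_{Q\sim Q'}b^d(F_Q-F_{Q'})^2\lesssim b^{-d}\mathcal E(f).$$

For dyadic $u\in[b,1]$, let $f_u$ be the conditional expectation of $f(x)$ given the dyadic cube of side $u$ containing $\theta$. The grid $\{1,\dots,n\}^d$ has Poincaré constant $O(n^2)$. Apply this inside each cube of side $u$, and use (3.5) and the optimality of conditional expectation. This gives
$$\|f-f_u\|_2^2\lesssim u^2b^{-d-2}\mathcal E(f).$$
The function $f_u-f_{2u}$ is constant on cubes of side $u$, and each such cube gives $D$ conditional probability $\lesssim(r/u)^d$. Telescope from the dyadic $u_0\in[r,2r)$ to $f_1=\Pi f$:
$$\|1_D(\theta)(f-\Pi f)\|_2\lesssim\Big(r+\sum_{u_0\le u<1}r^{d/2}u^{1-d/2}\Big)\big(b^{-d-2}\mathcal E(f)\big)^{1/2}.$$
The sum is over dyadic $u$, and the bracket is $\lesssim\psi(r)^{1/2}$. ∎

Next we pass to the annealed chain. Let $\Pi_i$ and $q_i$ denote the equilibrium laws of $x$ and $\theta$ at bandwidth $h_i$.

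**Lemma 3.2.** *Suppose the inputs are $\Lambda$-regular.*

*(a) Before, during and after sweep $i$, the law of the state has a density with $L^2(\Pi_i)$ norm $\lesssim1$.*

*(b) Let $\varphi:K\to[0,1]$ vanish outside a set of volume at most $r^d$, where $h\le r\le1$. Put $\tau=\psi(r)h^{-d-2}$. Then for $t>0$,*
$$\mathbb P\Big(\Big|\sum_{i\in I}\big(\varphi(\theta_i)-q_i\varphi\big)\Big|\ge t\Big)\le C\exp\Big(-c\min\Big\{\frac{t^2}{Tr^d\tau},\frac t\tau\Big\}\Big).$$

*Proof.* Sweep $i$ maps a density $f=u_0$ to $g=u_M$ through $u_m=P_mu_{m-1}$. Put $\Delta=\|f\|^2-\|g\|^2$. Since $0\le P_m\le\mathrm{Id}$,
$$\|u_{m-1}\|^2-\|u_m\|^2\ge\mathcal E_m(u_{m-1})\ge\|u_{m-1}-u_m\|^2.$$
Each $\mathcal E_m^{1/2}$ is a seminorm bounded by the norm. Therefore
$$\mathcal E(f)+\mathcal E(g)\lesssim\Delta. \tag{3.6}$$

The normalizing constant of $W_{h_i}$ decreases in $i$, and $U/i\lesssim i^{2a-1}\le1$. Hence $d\Pi_i/d\Pi_{i+1}\le1+CU/i$. By (3.4) and (3.6), changing the reference measure to $\Pi_{i+1}$ adds at most
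$$\frac Ci\,\Pi_i(Ug^2)\le\frac{C'}i\|g\|^2+\frac\Delta2 \tag{3.7}$$
to the squared norm, once $i$ exceeds a constant. Here we used $ih_i^{d+2}\to\infty$.

(a) Let $f_i$ be the $\Pi_i$-density before sweep $i$. Inequality (3.3) with $D=K$ gives $\Delta\gtrsim h_i^{d+2}(\|f_i\|^2-1)$. So, beyond a constant index,
$$\|f_{i+1}\|^2\le(1+C/i)\|f_i\|^2-ch_i^{d+2}(\|f_i\|^2-1)\le\max\{\|f_i\|^2,2\}.$$
The density $f_1$ is bounded, and each earlier sweep costs only a constant factor.

(b) For $i\in I$, put $\chi=\varphi(\theta)-q_i\varphi$ and $G(x)=\mathbb E[e^{\lambda\chi}\mid x]$. Write $g=\Pi_ig+g_0$. Apply (3.3) both to $K$ and to the set where $\varphi\neq0$, replacing $r$ by $\max\{r,h_i\}$ if necessary. Since $q_i\varphi\lesssim r^d\lesssim\psi(r)$, we get $\mathbb E[|\chi|g_0^2]\lesssim\tau\mathcal E(g)$. Expanding $g^2$, and using $\mathbb E\chi=0$ and Cauchy–Schwarz,
$$|\mathbb E[\chi g^2]|\lesssim\|g\|\big(r^d\tau\mathcal E(g)\big)^{1/2}+\tau\mathcal E(g),\qquad \mathbb E[\chi^2g^2]\lesssim r^d\|g\|^2+\tau\mathcal E(g).$$
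For $|\lambda|\le1$ we have $G^2\le\mathbb E[1+2\lambda\chi+C\lambda^2\chi^2\mid x]$. So for $|\lambda|\le c/\tau$, inequality (3.6) gives
$$\Pi_i(G^2g^2)\le(1+C\lambda^2r^d\tau)\|g\|^2+\Delta/2.$$

Weight the law of the chain by $\exp(\lambda(\varphi(\theta_i)-q_i\varphi))$ after each sweep $i\in I$. As $G$ is bounded, the last display and (3.7) show that the squared norm of the weighted density grows by a factor of at most $1+C/i+C\lambda^2r^d\tau$ per sweep. Total mass is bounded by the norm. By (a),
$$\mathbb E\exp\Big(\lambda\sum_{i\in I}(\varphi(\theta_i)-q_i\varphi)\Big)\le C\exp(C\lambda^2Tr^d\tau).$$
Markov's inequality and optimization over $\lambda$ finish the proof. ∎

At scale $1$ this bound makes a single run exact. At scale $h$ it tells us when an output can be reused.

**Theorem 3.3.** *For every $a<1/(d+2)$, the one-stage procedure is asymptotically exact. If also $a<1/(2d)$, so is the pairwise procedure.*

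*Proof.* Say that a random measure $\mu$ *resolves* a density $p$ if there is a constant $\Lambda$ such that, for each fixed $\zeta>0$ and with probability tending to one:

- (2.1) holds for all cubes $Q\subset K$ of side at least $\zeta h$;
- those at distance at least $\zeta$ from $\partial K$ satisfy $|\mu(Q)-p(Q)|\le\zeta|Q|$.

Each machine's list resolves its subposterior, by Bernstein's inequality and a union bound over a fine grid.

Suppose the inputs of a run resolve positive Lipschitz densities with normalized product $p$. Each $\mu_m*N_{h_i}$ is then bounded and has mass $O(h)$ outside $K$. It converges in probability to the corresponding density, uniformly over $i\in I$ and on compact subsets of the interior. By (3.1), the density of $\theta^\circ$ converges to $p$ in the same sense. So does $q_i$, because the redrawing factor $1/\mathbb P(\theta^\circ\in K\mid x)$ is bounded and tends to one when $\bar x$ stays away from $\partial K$. Moreover $q_i\asymp1$ on $K$. Lemma 3.2(b) with $r=1$ now proves the first claim.

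For the second, apply Lemma 3.2(b) with $r=h$ to the cells of a grid whose mesh is a small fixed multiple of $h$. Take $t$ to be a small fixed multiple of $Th^d$. The exponent has order
$$Th^{2d+2}/\psi(h),$$
which grows like a power of $T$ when $a<\min\{1/(d+2),1/(2d)\}$. Approximating cubes from inside and outside by grid cells shows that the output resolves $p$. Induction over the rounds completes the proof. ∎

### 3.2. Geometry of a first-round output

From now on, $d\ge4$ and $1/(2d)<a<1/(d+2)$. Define the length $s$ by
$$Th^{d+2}s^{d-2}=1.$$
Since $(s/h)^{d-2}=1/(Th^{2d})$, there is $\gamma>0$ with $hT^{2\gamma}\le s\le T^{-2\gamma}$. Fix $0<\kappa\le\gamma/(d(d+2))$, and put
$$\varepsilon=T^{-\kappa},\qquad \eta=h\log^2T,\qquad s_+=s\log^2T.$$

Let $A$ be the output of Algorithm 1 on the lists of machines 1 and 2. Write $(x_i,y_i)$ for the state after sweep $i$, and call $|x-y|$ the *gap* of a state. The inputs are regular w.o.p. Lemma 3.2 and (3.2) then show that the following hold w.o.p.

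- **(F1)** Throughout the sweeps in $I$, the gap is at most $h\log T$ and $|\theta_i-x_i|\le2h\log T$.
- **(F2)** A given set of volume at most $r^d$, with $h\le r\lessapprox s$, contains $\lessapprox r^2h^{-d-2}$ points of $A$. By a covering argument, this holds simultaneously for all such balls.
- **(F3)** Every ball of radius $s_+/2$ centered in $K$ contains $\gtrsim Ts_+^d$ points of $A$.

For (F2) and (F3), note that $Tr^d/\tau=(r/s)^{d-2}$ in Lemma 3.2(b).

We handle the boundary by reflection. For $z\in K$, let $\mathcal G_z$ be the group of order $2^d$ generated by reflections in the faces nearest to $z$, one for each coordinate. Then
$$|\sigma v-v'|\ge|v-v'|\qquad(v,v'\in K,\ \sigma\in\mathcal G_z). \tag{3.8}$$

The next lemma turns harmonic functions into approximate martingales. The idea is to evaluate the function at the coordinate that will stay fixed during the next move.

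**Lemma 3.4.** *Let $H$ be a deterministic $\mathcal G_z$-invariant $C^2$ function on $\mathbb R^d$ with $|\nabla H|\lesssim\rho^{-1}$ and $|\nabla^2H|\lesssim\rho^{-2}$, where $h\le\rho\le1$. There are convex combinations $V_i(x,y)$ of $H(x)$ and $H(y)$ with the following property, w.o.p. over the inputs. If sweep $i\in I$ starts at $(x,y)$, with gap at most $h\log T$ and $|x-z|\le1/4$, then*
$$\big|\mathbb E\,V_{i+1}(x_i,y_i)-V_i(x,y)\big|\lessapprox h^{d+2}\rho^{-2}.$$
*If $\mathbb B(x,\eta)\subset K$ and $H$ is harmonic on this ball, the bound improves to $h^{d+2}\rho^{-1}$.*

*Proof.* At the state $(x,y)$, define
$$\alpha(\xi)=\min\{1,e^{(|x-y|^2-|\xi|^2)/(4h_i^2)}\},$$
$$r_1=\int\alpha(x'-y)p_1(x')\,dx',\qquad r_2=\int\alpha(y'-x)p_2(y')\,dy'.$$
Put $w(x,y)=r_1/(r_1+r_2)$ and $V_i=(1-w)H(x)+wH(y)$. At the states in the lemma, $h^d\lesssim r_1,r_2\lessapprox h^d$.

We make three replacements, each with error $\lessapprox h^{d+2}/\rho$. Accepted proposals that increase the gap by more than $h\log T$ have probability $e^{-c\log^2T}$ and can be ignored.

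First, replace $V_{i+1}$ by $V_i$. This changes $w$ by $\lessapprox1/T$, and hence changes $V$ by $\lessapprox h/(T\rho)$.

Second, let both updates start from $(x,y)$. The first update moves with probability $\lessapprox h^d$, and the second changes $V_i$ by $\lessapprox h^{d+1}/\rho$ in mean.

Third, replace the empirical proposals by $p_1$ and $p_2$. The integrand $\alpha(y'-x)(V_i(x,y')-V_i(x,y))$ has size $\lessapprox h/\rho$ and second moment $\lessapprox h^{d+2}/\rho^2$. Condition on the two current entries and apply Bernstein's inequality to the others. After a union bound over states and sweeps, the error is w.o.p.
$$\lessapprox\rho^{-1}\big(\sqrt{h^{d+2}/T}+h/T\big)\lesssim h^{d+2}/\rho .$$
The update of $x$ is treated in the same way.

By construction, $r_2(H(x)-V_i)+r_1(H(y)-V_i)=0$. So the remaining drift is
$$\int\alpha(y'-x)\,w(x,y')\,\big(H(y')-H(x)\big)\,p_2(y')\,dy'$$
plus the corresponding integral centered at $y$, with $1-w$ in place of $w$. Replace $p_1$ and $p_2$ on $K$ by their values at $x$, also inside $w$. By the Lipschitz condition, this again costs $\lessapprox h^{d+2}/\rho$.

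Write $\xi=y'-x$. If $\mathbb B(x,\eta)\subset K$, the weight multiplying $H(x+\xi)-H(x)$ is now radial, up to negligible Gaussian tails. For harmonic $H$, the integral vanishes by the mean value property.

In general, expand $H$ to first order. The remainder contributes $\lessapprox h^{d+2}/\rho^2$. If coordinate $j$ of $x$ is at least $\eta$ from $\{0,1\}$, the weight is even in $\xi_j$ up to the same tails, and that term vanishes. Otherwise, reflection invariance gives $|\partial_jH(x)|\lesssim\eta/\rho^2$, and the term is $\lessapprox h^{d+2}/\rho^2$. The same argument applies at $y$. ∎

A first consequence is that the chain moves no faster than a diffusion.

**Lemma 3.5.** *W.o.p., for all $u\in[hT^{\gamma/2},s_+]$ and $i,j\in I$,*
$$|x_j-x_i|\ge u\quad\Longrightarrow\quad|j-i|\gtrapprox u^2h^{-d-2}.$$
*In particular, every point of $A$ has $\gtrapprox u^2h^{-d-2}$ points of $A$ within distance $2u$.*

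*Proof.* It suffices to consider dyadic $u$. Let $z$ belong to a $u/10$-net of $K$. Take a smooth nonnegative bump equal to $1$ on $\mathbb B(z,u/4)$ and to $0$ outside $\mathbb B(z,u/2)$, and sum it over $\mathcal G_z$. By (3.8), the resulting $H$ still vanishes on $K\setminus\mathbb B(z,u/2)$.

Apply Lemma 3.4 with $\rho=u$, stopping if the gap exceeds $h\log T$. Per sweep, $V$ has increments $\lessapprox h/u$, and its drift and conditional variance are $\lessapprox h^{d+2}/u^2$. Moving a distance $u$ from $\mathbb B(z,u/10)$ makes $V$ fall by at least $1$.

Freedman's inequality [5] says that a martingale with increments bounded by $c$ and total conditional variance at most $v$ reaches $t$ with probability at most $\exp(-t^2/(2v+2ct))$. So w.o.p. the fall does not occur within $u^2h^{-d-2}/\log^CT$ sweeps, for $C$ large. A union bound over $u$, $z$ and starting times proves the first claim. The second follows from (F1). ∎

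We can now bound the probability that $A$ visits small balls. The bound gains a factor $\varepsilon^2$ per ball if $A$ must also avoid a large adjacent ball.

**Lemma 3.6.** *Fix $k\ge3$. Let $hT^\gamma/4\le L\le s_+$ and $\rho\asymp\varepsilon L$. Let $z_1,\dots,z_k\in K$ be pairwise at least $20L$ apart.*

*(a) The probability that $A$ meets every $\mathbb B(z_l,\rho)$ is $\lessapprox\varepsilon^{(d-2)(k-2)}$.*

*(b) Let $o_l\in K$ satisfy $|o_l-z_l|=L$. The probability that $A$ meets every $\mathbb B(z_l,\rho)$ and misses every $\mathbb B(o_l,L)$ is $\lessapprox\varepsilon^{d(k-2)}$.*

*Proof.* Fix $z=z_l$ and $o=o_l$. An *excursion* starts when $x_i$ enters $\mathbb B(z,2L)$ and ends when it next leaves $\mathbb B(z,9L)$. By (F1), (F2) and Lemma 3.5, the following hold w.o.p. during $I$:

- the time spent in $\mathbb B(z,9L)$ is $\lessapprox L^2h^{-d-2}$;
- the part of that time spent within $\eta$ of $\partial K$ is $\lessapprox(\eta/L)^{2/d}L^2h^{-d-2}$;
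- there are $\lessapprox1$ excursions.

Kill the chain when any of these bounds fails, or when the gap exceeds $h\log T$.

*Optional stopping.* Let $O\subset K\cap\mathbb B(z,9L)$. Let $0\le H\lesssim1$ be $\mathcal G_z$-invariant and harmonic on the $\rho/2$-neighborhood of $O$. Convolving $H$ with a smooth radial density of radius $\rho/4$ leaves it unchanged near $O$ and gives the derivative bounds of Lemma 3.4. Condition on inputs for which that lemma holds. Starting in $O$ after any history, optional stopping and $V\ge0$ give
$$\mathbb E\big[H(x_{\rm exit});\ \text{the chain exits }O\text{ alive during }I\big]\le H(x_{\rm start})+o(\varepsilon^d). \tag{3.9}$$
Indeed, the errors from replacing $V$ by $H$, from the interior drift and from the boundary drift total
$$\lessapprox\frac\eta\rho+\frac{L^2}\rho+\Big(\frac\eta L\Big)^{2/d}\frac{L^2}{\rho^2}\lessapprox T^{\kappa-\gamma}+T^{2\kappa-2\gamma/d}.$$
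This is smaller than $\varepsilon^d$ by a power of $T$.

*One excursion in case (a).* Let $H_1$ be the sum over $\mathcal G_z$ of
$$(\rho/|v-z|)^{d-2}\,1\{|v-z|\ge\rho\},$$
and let $O_1=K\cap\mathbb B(z,9L)\setminus\mathbb B(z,2\rho)$. By (3.8), $H_1$ is harmonic near $O_1$. It is $\lesssim\varepsilon^{d-2}$ at the start of an excursion and $\gtrsim1$ on entry to $\mathbb B(z,2\rho)$. By (3.9), an excursion reaches this ball with conditional probability $\lesssim\varepsilon^{d-2}$.

*One excursion in case (b).* Call an excursion successful if it reaches $\mathbb B(z,2\rho)$ and ends without ever visiting $\mathbb B(o,L-\rho)$. Put $L'=L-3\rho$, and let $z'$ be the point of $\partial\mathbb B(o,L')$ nearest to $z$. Let $H_2$ be the sum over $\mathcal G_z$ of the truncated Poisson kernel
$$\frac{\rho^{d-1}\,(|v-o|^2-L'^2)}{L\,|v-z'|^d}\,1\{|v-o|\ge L-2\rho\}.$$
It is nonnegative, and harmonic near $O_1\setminus\mathbb B(o,L-\rho)$. Since $|v-o|^2-L'^2\le2L|v-z'|+|v-z'|^2$, it is bounded, and it is $\lesssim\varepsilon^{d-1}$ at the start of an excursion. On $\mathbb B(z,2\rho)$ it is $\gtrsim1$. So the inward part of a successful excursion has conditional probability $\lesssim\varepsilon^{d-1}$.

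For the outward part, let $H_3(v)$ be the probability that Brownian motion from $v$ never hits $\bigcup_{\sigma\in\mathcal G_z}\sigma\mathbb B(o,L')$. This function is invariant, and harmonic outside the closed balls. For $v\in K\setminus\mathbb B(o,L')$, (3.8) gives
$$1-2^d(L'/|v-o|)^{d-2}\le H_3(v)\le1-(L'/|v-o|)^{d-2}.$$
Thus $H_3\lesssim\varepsilon$ on $K\cap\mathbb B(z,2\rho)$, while $H_3\ge3/4$ on $K\setminus\mathbb B(z,9L)$. Apply (3.9) with $O=K\cap\mathbb B(z,9L)\setminus\mathbb B(o,L-\rho)$. Altogether, an excursion succeeds with conditional probability $\lesssim\varepsilon^d$.

*Several centers.* The balls $\mathbb B(z_l,9L)$ are disjoint. Discard the at most two that contain the chain at the first or last time of $I$. By (F1), the event in (a) or (b) requires an excursion of the corresponding kind around each remaining center. These excursions occupy disjoint time intervals. There are $\lessapprox1$ choices of the discarded centers, the excursion numbers and their order. For each choice, the strong Markov property lets us multiply the conditional bounds. ∎

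### 3.3. Collapse in the second round

The second-round chain need not be near equilibrium, and its gap may be much larger than $h$. We first show that the gap can hardly increase.

**Lemma 3.7.** *Run Algorithm 1 on any two lists in $K$ of length at most $T$. W.o.p., after sweep $\delta T/2$, the gap never rises by more than $\eta$ above a value it has taken since that sweep. If one list satisfies (F3), then w.o.p. the gap is at most $s_+$ throughout $I$.*

*Proof.* For a state $u=(x,y)$, let $e(u)=|x-y|^2/4$. Number the updates from a given starting time. Proposals are uniform, so the $j$th update kernel $R_j$ satisfies
$$R_j(u,v)=R_j(v,u)\,e^{-\beta_j(e(v)-e(u))},$$
where $\beta_j\gtrsim h^{-2}$ is nondecreasing.

Put $E=\eta^2/4$. Consider a path $u_0,\dots,u_n$ on which $e_j=e(u_j)-e(u_0)$ first exceeds $E$ at $j=n$. Summation by parts gives
$$\sum_{j=1}^n\beta_j(e_j-e_{j-1})=\beta_ne_n-\sum_{j=1}^{n-1}(\beta_{j+1}-\beta_j)e_j\ge\beta_1E.$$
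The probability of the path is therefore at most $e^{-\beta_1E}\prod_jR_j(u_j,u_{j-1})$. For fixed $n$ and $u_n$, these reversed products sum to at most one. There are polynomially many choices of $n$, $u_n$ and the starting time, and $\beta_1E\gtrsim\log^4T$. This proves the first claim.

Under (F3), each sweep proposes a state with gap at most $s_+/2$ with probability $\gtrsim s_+^d\ge h^d$. After such a proposal the gap is at most $s_+/2$, since proposals that reduce the gap are always accepted. W.o.p. this happens between sweeps $\delta T/2$ and $\delta T$. ∎

Combining this near monotonicity with the hitting bounds gives the main result.

**Theorem 3.8.** *Let $d\ge4$ and $1/(2d)<a<1/(d+2)$, and let $M\ge4$ be even. For every $\zeta>0$, with probability $1-O(1/T)$, the output of the pairwise procedure has diameter at most*
$$T^{-\frac{1-a(d+2)}{d-2}+\zeta}.$$
*In particular, the procedure is not asymptotically exact. This applies to the published schedule in every dimension $d\ge5$.*

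*Proof.* The stated bound is $sT^\zeta$. Choose $\kappa<\zeta/3$, and then a large constant $k$. Consider a second-round run on independent first-round outputs $A$ and $B$, with state $(x,y)\in A\times B$.

Let $g_n=s_+(1-\varepsilon)^n$, and let $N\lessapprox\varepsilon^{-1}$ be the first index with $g_N\le hT^\gamma$. Steps 1 and 2 concern only $A$ and $B$. Steps 3 and 4 concern the chain.

*Step 1: mutually nearest pairs with a common gap are rare.* Call $(x,y)\in A\times B$ *$g$-tight* if
$$|x-y|\le(1+\varepsilon)g,\qquad \operatorname{dist}(x,B)\ge(1-3\varepsilon)g,\qquad \operatorname{dist}(y,A)\ge(1-3\varepsilon)g.$$
We claim that, with probability $1-O(1/T)$, the following holds for every $g=g_n$ with $n<N$. There are no $k$ tight pairs whose first coordinates are pairwise at least $30g$ apart and lie in one ball of radius $100kg$.

Round the points of such pairs to points $\tilde x_l,\tilde y_l$ of a grid in $K$ with covering radius $\asymp\varepsilon g$ and at most $\varepsilon g$. Then
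$$(1-5\varepsilon)g\le|\tilde x_l-\tilde y_l|\le(1+3\varepsilon)g.$$
There are $O(T)$ choices for $\tilde x_1$ and $O(\varepsilon^{-d})$ for each other $\tilde x_l$. Each $\tilde y_l$ lies in a thin shell, so it has $O(\varepsilon^{-(d-1)})$ choices.

Put $L=(1-5\varepsilon)g$. Let $z_l$ be the point on the segment from $\tilde y_l$ to $\tilde x_l$ at distance $L$ from $\tilde y_l$. Then $A$ meets $\mathbb B(z_l,10\varepsilon g)$ and misses $\mathbb B(\tilde y_l,L)$. The symmetric statement holds for $B$. By independence and Lemma 3.6(b), the total probability is
$$\lessapprox N\,T\,\varepsilon^{-(2d-1)k}\,\varepsilon^{2d(k-2)}\lessapprox T\varepsilon^{k-4d-1}.$$
This is $O(1/T)$ for large $k$.

*Step 2: close approaches do not line up.* Put $g=g_N$ and $L=g/\varepsilon\le s$. Consider the hyperplanes $\{v_j=30Ln\}$ with $n\in\mathbb Z$. We claim that, with probability $1-O(1/T)$, there are no $k$ points of $K$ that lie on distinct parallel hyperplanes of this family, lie in one ball of radius $100dkL$, and are each within $10g$ of both $A$ and $B$.

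Round each point, within its hyperplane, to a grid of mesh $\asymp g$. There are $O(T\varepsilon^{-(d-1)k})$ choices. By independence and Lemma 3.6(a), the total probability is
$$\lessapprox T\varepsilon^{-(d-1)k}\,\varepsilon^{2(d-2)(k-2)}=T\varepsilon^{(d-3)k-4(d-2)}.$$
Since $d\ge4$, this is also $O(1/T)$ for large $k$.

Now fix $A$ and $B$ satisfying both claims, (F2), (F3) and Lemma 3.5.

*Step 3: few moves are made when a much closer partner is available.* Track the smallest gap seen since the start of $I$. The chain is in *phase* $n<N$ while this minimum lies in $(g_{n+1},g_n]$, and in phase $N$ once it is at most $g_N$. By Lemma 3.7, w.o.p. the gap stays in $[(1-\varepsilon)g_n,(1+\varepsilon)g_n]$ during phase $n<N$, and below $2g_N$ during phase $N$. Stop the chain if this fails.

Consider a phase $n<N$ and put $g=g_n$. Call a move of $y$ *deep* if it is made while $\operatorname{dist}(x,B)<(1-3\varepsilon)g$. Define deep moves of $x$ symmetrically.

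When $\operatorname{dist}(x,B)<(1-3\varepsilon)g$, Lemma 3.5 supplies $\gtrapprox\varepsilon^2g^2h^{-d-2}$ points of $B$ within $(1-2\varepsilon)g$ of $x$. Each would be accepted and would end the phase. By (F2), the acceptance probabilities of all points of $B$ sum to $\lessapprox g^2h^{-d-2}$, as points beyond distance $2g$ contribute negligibly.

So, given that a deep move occurs, it ends the phase with probability $\gtrapprox\varepsilon^2$. W.o.p. each phase contains $\lessapprox\varepsilon^{-2}$ deep moves.

*Step 4: the other moves do not carry the chain far.* Cut the trajectory at deep moves and at changes of phase. This leaves $\lessapprox\varepsilon^{-3}$ stretches. The move at each cut has length at most $2s_+$.

Take a stretch in phase $n<N$, with $g=g_n$. Whenever a move of one coordinate is followed by a move of the other, the intervening state is $g$-tight, because neither move is deep. Between consecutive such states only one coordinate moves, so $x$ changes by at most $3g$. The same is true before the first such state and after the last.

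Suppose $x$ reached distance $50kg$ from its position at the start of the stretch. Then for each $l=1,\dots,k$, some tight state would have $x$ at a distance in $[40lg,40lg+3g]$ from that position. This contradicts Step 1.

In phase $N$, each move of $x$ has length at most $4g_N$. Suppose $x$ reached distance $50dkL$ from its position at the start of the phase, where $L=g_N/\varepsilon$. Up to the first such time, its polygonal path would cross $k$ parallel hyperplanes of Step 2, at points within $6g_N$ of both lists. This contradicts Step 2.

Every stretch thus has diameter $O(s_+)$, and the whole trajectory during $I$ has diameter $\lessapprox\varepsilon^{-3}s=sT^{3\kappa}$. W.o.p. each output lies within $\eta$ of $(x+y)/2$, so the output list obeys the same bound. Call a list with diameter $\lessapprox sT^{3\kappa}$ *collapsed*.

*Step 5: later rounds.* Since $M$ is even, after two rounds all lists are collapsed, except for at most one first-round list. Merging two collapsed lists gives a collapsed list, because the midpoints range over a set of small diameter. Merging a collapsed list with a first-round list also does, because the gap is at most $s_+$ by Lemma 3.7. Hence the final list is collapsed, and $3\kappa<\zeta$ gives the stated bound.

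Measures whose supports have vanishing diameter cannot converge to $\pi$. Finally, $1/(d+4)>1/(2d)$ exactly when $d\ge5$. ∎

## 4. Scope of the Results

For $d\ge4$, Theorems 3.3 and 3.8 locate the threshold at $a=1/(2d)$. The risk bound in [11] uses the exponent $a=1/(2\beta+d)$ for smoothness $\beta$. With that exponent, $d\ge4$ and even $M\ge4$, the pairwise procedure is exact for $\beta>d/2$ and collapses for $1<\beta<d/2$.

We do not settle the critical case $a=1/(2d)$, which includes the published schedule at $d=4$. Nor do we treat the pairwise procedure for $d=3$ with $a\ge1/6$, or for odd $M$ above the threshold.

The proofs assume i.i.d. subposterior draws, a cube as parameter space, and fixed $d$ and $M$. The collapse proof uses burn-in to make all retained bandwidths comparable, and it does not cover $\delta=0$. Collapse is a statement about the output list as a whole, and makes no claim about the marginal law of one entry. It is also slow: at $d=5$, the diameter bound for the published schedule is $T^{-2/27+\zeta}$.

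## 5. Related Work

The sampler and its pairwise version are due to Neiswanger, Wang and Xing [11]. Their analysis concerns the density product estimator, as does the refined error expansion of Miroshnikov and Savelev [10]. Neither analyzes the IMG chain.

The closest earlier work is that of Wang, Guo, Heller and Dunson [14]. They observe informally that the index chain tends to get stuck. They also prove error bounds for pairwise aggregation of histograms, which can be sampled directly. Theorem 3.8 shows that such guarantees do not carry over to IMG, even when each first-round run is asymptotically exact. Other methods avoid this chain altogether. These include multiscale sampling of mixture products [8], divide-and-conquer fusion [3], and regression estimates of product expectations [2]. Our negative result does not apply to them.

Several of our tools are standard. Comparisons between independence Metropolis updates and Gibbs updates appear in [1]. Passing from local averaging bounds to Sobolev-type inequalities is classical [12]. Lemma 3.2 follows the $L^2$ approach to annealing of Holley and Stroock [7] and the tilted-operator approach to concentration of Lezaud [9]. The path reversal in Lemma 3.7 is a familiar device for Metropolis chains.

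The geometric picture draws on the non-intersection of Brownian paths in dimensions four and higher [4], on random interlacements [13], and on Zhuang's study of percolation for the intersection of two interlacements [15]. Step 2 is an estimate of that kind. It is not enough alone, since a chain out of equilibrium can have a large gap. Steps 1, 3 and 4 treat that case. They play a role similar to the absence of infinite descending chains in Poisson processes [6].

## 6. Discussion and Future Work

An asymptotically exact combination step need not remain exact when it is composed with itself. The IMG chain needs inputs that fill space at the scale of its bandwidth. With the published schedule, its outputs do so for $d\le3$, whereas for $d\ge5$ they cause the next run to collapse. Theorem 3.3 gives two remedies: combine all machines in one stage, or use an exponent $a<1/(2d)$ in the recursion.

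The main open case is $d=4$ with the published schedule, where $Th^{2d}=1$ and the first-round outputs should resemble interlacements of constant intensity. It would also be useful to know whether the semiparametric weights of [11] have the same threshold.

## References

[1] F. Ascolani, G. O. Roberts and G. Zanella, *Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models*, arXiv:2403.09416 (2024).

[2] P. Carlotti, S. Liu and Y. Yao, *Product Monte Carlo: Expectation under a product of densities*, arXiv:2610.12702 (2026).

[3] R. S. Y. Chan, M. Pollock, A. M. Johansen and G. O. Roberts, *Divide-and-conquer fusion*, J. Mach. Learn. Res. **24** (2023), no. 193, 1–82.

[4] A. Dvoretzky, P. Erdős and S. Kakutani, *Double points of paths of Brownian motion in n-space*, Acta Sci. Math. (Szeged) **12** (1950), 75–81.

[5] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. **3** (1975), 100–118.

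[6] O. Häggström and R. Meester, *Nearest neighbor and hard sphere models in continuum percolation*, Random Structures Algorithms **9** (1996), 295–315.

[7] R. Holley and D. Stroock, *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys. **115** (1988), 553–569.

[8] A. T. Ihler, E. B. Sudderth, W. T. Freeman and A. S. Willsky, *Efficient multiscale sampling from products of Gaussian mixtures*, Advances in Neural Information Processing Systems 16, 2003.

[9] P. Lezaud, *Chernoff-type bound for finite Markov chains*, Ann. Appl. Probab. **8** (1998), 849–867.

[10] A. Miroshnikov and E. Savelev, *Asymptotic properties of parallel Bayesian kernel density estimators*, arXiv:1611.02874 (2016).

[11] W. Neiswanger, C. Wang and E. Xing, *Asymptotically exact, embarrassingly parallel MCMC*, arXiv:1311.4780 (2013).

[12] L. Saloff-Coste, *Aspects of Sobolev-Type Inequalities*, Cambridge University Press, 2002.

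[13] A.-S. Sznitman, *Vacant set of random interlacements and percolation*, Ann. of Math. **171** (2010), 2039–2087.

[14] X. Wang, F. Guo, K. A. Heller and D. B. Dunson, *Parallelizing MCMC with random partition trees*, arXiv:1506.03164 (2015).

[15] Z. Zhuang, *On the percolative properties of the intersection of two independent interlacements*, arXiv:2010.13640 (2020).
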